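# Optimal Robust Regret for Tile Offloading via Balanced Device Prices

Claude

*Autonomous unpublished manuscript*

***Abstract*—TileSR learns to offload $K$ equal-size image tiles to $D$ capacity-limited devices, and its main theorem states $O(\log T)$ regret for i.i.d. rewards. We determine the optimal worst-case coefficient of $\log T$ among schedulers that also tolerate arbitrary changes in the rewards. Let $m=\min\{K,D\}$. We analyze a parameter-free scheduler whose regret is at most $12K\sqrt{DT}$ against every adaptive environment. If the mean rewards are fixed and the optimal assignment is unique with gap $\Delta$, its regret is at most $144K(D+m\ln m)(1+\ln T)/\Delta$, however the noise is correlated across tiles. The previous bound of this kind is $O(K^2D\log T/\Delta)$. For $\Delta\le1/32$ we prove a matching lower bound. It holds on an instance with independent Bernoulli rewards, for every scheduler with sublinear regret against adaptive environments. Thus the optimal coefficient is $\Theta(KD\log D/\Delta)$ when $K\ge D$. With unequal tile demands and $K\ge2D$, it rises to $\Theta(K^2D/\Delta)$.**

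***Index Terms*—tile offloading, combinatorial semi-bandit, best of both worlds, dual prices, regret lower bound**

## I. Introduction

A mobile device can speed up image super-resolution by cutting a frame into tiles and sending them to nearby devices. The reward of each tile–device pair is unknown and must be learned. Chen et al. [1] proposed TileSR, which alternates exploration, multi-knapsack packing and exploitation. Their Theorem 1 states that its regret after $T$ slots is $O(\log T)$. That guarantee leaves three questions open.

First, what is the right coefficient of $\log T$? The proof in [1] gives order $KD\overline K^2/\mu_{\min}^2$. Here $\overline K$ is the largest number of tiles a device can hold, and $\mu_{\min}$ is a separation parameter that sets the exploration length and so must be known.

Second, can the scheduler compete with the optimal assignment? The packing routine of [1] is a 2-approximation, which can lose a constant amount in every slot (Section II).

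Third, what happens when rewards are not i.i.d.? Resource contention correlates the tiles and changes over time, possibly in response to earlier decisions.

General semi-bandit algorithms answer the last two questions [3]–[5]. For assignments their explicit bound is $O(K^2D\log T/\Delta)$, where $\Delta$ is the gap between the two best assignments. One factor $K$ can be removed on matroids [4]–[6], but assignments with binding capacities do not form a matroid in general.

This paper settles the order of the coefficient. Write
$$m=\min\{K,D\},\qquad \Gamma=D+m\ln m .$$

- **Upper bound (Theorem 1).** For equal-size tiles, one scheduler has regret $O(K\sqrt{DT})$ in every environment. With fixed means and a unique optimum, its regret is $O(K\Gamma\log T/\Delta)$. This improves the previous bound by a factor of order at least $K/(1+\ln m)$. The theorem also covers drifting means and ties, at an extra cost.
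- **Lower bound (Theorem 2).** For $\Delta\le1/32$, every scheduler with sublinear regret against adaptive environments pays $\Omega(K\Gamma\log T/\Delta)$ on a fixed Bernoulli instance.
- **Role of equal sizes (Proposition 1).** With unequal demands, $K\ge2D$ and $\Delta\le1/32$, the order $K^2D/\Delta$ cannot be improved.

The scheduler is Tsallis-INF [2] run on the assignment polytope, and we claim no novelty for that method. The new ingredients are a construction of device prices (Lemma 2) and a multi-scale lower bound.

## II. Motivating Examples

### A. The Cost of Approximate Packing

Take two tiles, two devices of unit capacity, and mean rewards $r_{1,1}=0.5$, $r_{2,1}=0.4$, $r_{1,2}=0.95$, $r_{2,2}=0.1$. Given the exact means, Algorithm 3 of [1] first places tile 1 on device 1. It then moves tile 1 to device 2 and leaves tile 2 unplaced. The result is $0.95$, while the optimum is $1.35$.

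The logarithmic bound of [1] should therefore be read relative to the output of its packing routine. All our bounds are relative to the true optimum.

### B. Pricing the Devices

Suppose that $D$ devices of unit capacity hold one tile each. Moving a tile to a device of higher index is free, and moving it to a lower index costs $\Delta$. A free move is possible only if some tile moves back, so it has an indirect cost.

Prices make that cost visible. They allow us to charge $j\Delta/D$ for a forward move of length $j$. The inverses of these charges sum to order $D^2\ln D/\Delta$. We show that every instance has prices at least this good, and that this example is the worst case.

## III. System Model and Problem Formulation

### A. System Settings and Models

**Tiles and Devices:** There are $K\ge1$ tiles and $D\ge2$ devices. As in [1], the tiles have equal size, so device $d$ can hold an integer number $b_d\ge1$ of them. The latency limit is represented by a known set of admissible pairs $(k,d)$. Local processing can be included as a device of capacity $K$.

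**Assignments:** A feasible assignment $a=(a_1,\dots,a_K)$ uses only admissible pairs and respects the capacities. We assume that one exists. Let $\mathcal E$ be the set of pairs used by at least one feasible assignment. For $r\in[0,1]^{\mathcal E}$, put $r(a)=\sum_k r_{k,a_k}$.

**Rewards:** In slot $t$, the environment chooses means $r_t\in[0,1]^{\mathcal E}$ based on the history. The scheduler does not see $r_t$. It draws an assignment $a_t$ and observes rewards $X_{t,k}\in[0,1]$ with
$$\mathbb E[X_{t,k}\mid\text{history},r_t,a_t]=r_{t,k,a_{t,k}}.$$
Nothing else is assumed about their joint law. The i.i.d. model of [1], rescaled to $[0,1]$, has $r_t\equiv r$.

### B. Problem Formulation

The goal is to minimize the pseudo-regret
$$\mathcal R(T)=\max_a\ \mathbb E\sum_{t=1}^T\big(r_t(a)-r_t(a_t)\big).$$

**Gaps and Drift:** For the analysis, fix reference means $r$ and an assignment $a^*$ that maximizes $r(a)$. Define
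$$\Delta(a)=r(a^*)-r(a),\qquad \Delta_k=\min_{a:\,a_k\ne a_k^*}\Delta(a),\qquad \Delta=\min_k\Delta_k,$$
where an empty minimum is $\infty$. The optimum is unique exactly when $\Delta>0$. This gap is a different parameter from $\mu_{\min}$. The drift
$$V=\mathbb E\sum_{t=1}^T\max_a\big[\Delta(a)-r_t(a^*)+r_t(a)\big]\ \ge 0$$
measures how much the gaps shrink. It is zero when $r_t\equiv r$.

**Robustness:** Let $B(t)$ be the supremum of a scheduler's regret at time $t$ over all environments. The scheduler is *robust* if $B(t)=o(t)$.

## IV. Tile Offloading Algorithm

The scheduler works in the polytope
$$\mathcal P=\Big\{x\in\mathbb R_{\ge0}^{\mathcal E}:\ \sum_d x_{k,d}=1\ \ \forall k,\quad \sum_k x_{k,d}\le b_d\ \ \forall d\Big\}.$$
Its constraint matrix is totally unimodular, so its vertices are the feasible assignments. Every $x\in\mathcal P$ is therefore the vector of marginals of a random feasible assignment, which can be drawn by dependent rounding [7].

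**Algorithm 1** Regularized Tile Offloading

Set $\hat Y_0=0$ and $\psi(x)=K-\sum_{e\in\mathcal E}\sqrt{x_e}$. For $t=1,2,\dots$:

1. Compute $x_t=\arg\min_{x\in\mathcal P}\{\langle\hat Y_{t-1},x\rangle+4\sqrt t\,\psi(x)\}$.
2. Draw a feasible assignment $a_t$ with marginals $x_t$, and observe the rewards.
3. Set $\hat y_{t,k,d}=(1-X_{t,k})\mathbf 1\{a_{t,k}=d\}/x_{t,k,d}$ and $\hat Y_t=\hat Y_{t-1}+\hat y_t$.

All coordinates of $x_t$ are positive, because $\mathcal P$ contains a positive point and the square root has infinite slope at zero. Step 1 is a separable convex program with $O(KD)$ variables and constraints. As is customary, we treat its solution as exact. The algorithm uses no knowledge of $T$, the gaps or the drift.

## V. Performance Analysis

Call $(k,d)\in\mathcal E$ an *alternative* if $d\ne a_k^*$. The first lemma adapts the analysis of [2], [3].

**Lemma 1 (Exploration Bound):** *In every environment, Algorithm 1 satisfies*
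$$\mathcal R(T)\le 6\sum_{t=1}^T\frac{\mathbb E Q_t}{\sqrt t},\qquad Q_t=\sum_{e\text{ alternative}}\sqrt{x_{t,e}} .$$

*Proof.* See Appendix A. □

**Lemma 2 (Balanced Prices):** *There are charges $\delta_{k,d}\ge0$ on the alternatives such that every feasible $a$ satisfies*
$$\Delta(a)\ge\sum_{k:\,a_k\ne a_k^*}\delta_{k,a_k},\tag{1}$$
*and every tile with $\Delta_k>0$ satisfies*
$$\sum_{d:\,(k,d)\text{ alternative}}\frac1{\delta_{k,d}}\le\frac{4\Gamma}{\Delta_k}.\tag{2}$$

*Proof.* See Appendix B. □

**Theorem 1 (Regret Bound):** *Let the tiles have equal size. In every environment, Algorithm 1 has $\mathcal R(T)\le12K\sqrt{DT}$. Moreover, let $J$ be any set of tiles with $\Delta_k>0$, and put $H=4\Gamma\sum_{k\in J}1/\Delta_k$ and $L=1+\ln T$. Then*
$$\mathcal R(T)\le36HL+12\sqrt{HLV}+24(K-|J|)\sqrt{DT}.$$
*In particular, if the means are fixed and the optimum is unique, then for all $T\ge1$,*
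$$\mathcal R(T)\le\frac{144\,K\,(D+m\ln m)\,(1+\ln T)}{\Delta}.$$

*Proof.* See Appendix C. □

**Theorem 2 (Matching Lower Bound):** *There is an absolute constant $c>0$ with the following property. For all $K\ge1$, $D\ge2$ and $0<\Delta\le1/32$, there is an instance with equal-size tiles, independent stationary Bernoulli rewards and gap $\Delta$ on which every scheduler has*
$$\mathcal R(T)\ge\frac{cK\Gamma}{\Delta}\,I(T).$$
*Here $I(T)$ counts the powers of two $\tau\in[K^2/\Delta^2,\,T/2]$ with $B(2\tau)<\tau\Delta$. In particular, every robust scheduler has*
$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\ln T}\ge\frac{cK\Gamma}{\Delta}.$$

*Proof.* See Appendices D and E. □

**Proposition 1 (Unequal Demands):** *Allow arbitrary known demands $c_{k,d}$ and knapsack capacities. Run Algorithm 1 on the convex hull of the feasible assignments, with no claim of computational efficiency. For fixed means and a unique optimum, its regret is at most $36K^2D(1+\ln T)/\Delta$, and it is robust.*

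*Conversely, for $K\ge2D$ and $0<\Delta\le1/32$, there is an i.i.d. instance with gap $\Delta$ and correlated rewards on which every robust scheduler has $\liminf\mathcal R(T)/\ln T\ge2^{-16}K^2D/\Delta$.*

*Proof.* See Appendix F. □

**Discussion:** Theorems 1 and 2 agree up to an absolute constant for all $K$, $D$ and $\Delta\le1/32$. The constants are not optimized. The prices appear only in the analysis, so the scheduler never has to find them.

Knowing the horizon does not avoid Theorem 2. The function $B$ is nondecreasing, since an environment can make all means equal from any slot onward. Hence $B(T)\le T^\gamma$ with $\gamma<1$ gives $I(T)\ge(1-\gamma)\log_2T-O_{K,\Delta}(1)$.

The factor $\ln m$ is not visible to the usual information-theoretic bound. For $D\ge3$ and $K$ a multiple of $D$, the Graves–Lai constant [8], [9] of our hard instance is at most $3KD/(2\Delta)$ (Appendix G). On this instance, every robust scheduler exceeds that constant by a factor $\Omega(\log D)$.

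Two restrictions remain. Under ties, Theorem 1 charges $O(\sqrt{DT})$ for each tile with $\Delta_k=0$. Theorem 2 uses adaptive environments, and we do not know whether $\ln m$ is needed against oblivious ones.

## VI. Related Work

**Stochastic Offloading and Semi-Bandits:** Wang et al. [10] study offloading by decentralized users. We assume one scheduler that sees all tile rewards, as the local device does in [1]. Under arbitrary correlation, the bound of Kveton et al. [11] gives $O(K^2D\log T/\Delta)$ for our problem. For independent rewards, the leading term improves to $O(KD\log^2K\log T/\Delta)$ [9], [12] and $O(KD\log K\log T/\Delta)$ [13], with additive terms. Asymptotically optimal methods for parametric independent rewards [8], [14] can have smaller coefficients than ours. None of these results gives an adversarial guarantee.

**Best of Both Worlds:** The closest upper bound is that of Zimmert, Luo and Wei [3], refined in [4], [5]. The upper bound in Proposition 1 has the order they obtain, and its lower bound adapts the construction of [11]. Bounding a gap below by a sum of per-arm charges is also an existing idea. It is used for fixed-size subsets [3], matroids [4] and Markov decision processes [15]. Lemma 2 supplies near-optimal charges for assignments. It also bounds the leading constant $C_{sto}$ of [3] by $K\Gamma/\Delta$ on this action set.

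**Lower Bounds for Robust Algorithms:** Changing the environment during an underexplored phase goes back at least to Auer and Chiang [16]; see also [17]. A recent preprint [18, Theorem 14] separates robust regret from the Graves–Lai constant by a logarithmic factor in linear bandits. Theorem 2 concerns semi-bandit feedback and gives the exact order for assignments. Its proof borrows the second-moment method for planted paths [19] and a truncated change of measure in the spirit of [20].

## VII. Conclusion

For equal-size tiles, a unique optimum and gap $\Delta\le1/32$, the best worst-case coefficient of $\log T$ for a robust scheduler is $\Theta(K(D+m\ln m)/\Delta)$. One parameter-free algorithm attains it while keeping $O(K\sqrt{DT})$ regret in every environment. The upper bound comes from averaging shortest-path prices, and the lower bound from hiding improving cycles at logarithmically many scales.

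## Appendix

### A. Proof of Lemma 1

Put $\beta_t=4\sqrt t$, with $\beta_0=0$, and define
$$\Phi_t=\min_{x\in\mathcal P}\{\langle\hat Y_{t-1},x\rangle+\beta_t\psi(x)\},\qquad \Phi_t^+=\min_{x\in\mathcal P}\{\langle\hat Y_t,x\rangle+\beta_t\psi(x)\}.$$
The Bregman divergence of $\psi$ is $D_\psi(x',x)=\sum_e(\sqrt{x'_e}-\sqrt{x_e})^2/(2\sqrt{x_e})$. First-order optimality of $x_t$ gives
$$\langle\hat y_t,x_t\rangle\le\Phi_t^+-\Phi_t+Z_t,\qquad Z_t=\max_{x'\in\mathcal P}\{\langle\hat y_t,x_t-x'\rangle-\beta_tD_\psi(x',x_t)\}.$$
Evaluating at $x_t$ gives $\Phi_{t-1}^+\le\Phi_t-(\beta_t-\beta_{t-1})\psi(x_t)$. Also $\Phi_0^+=0$. For the incidence vector $u$ of any feasible assignment, $\psi(u)=0$ and so $\Phi_T^+\le\langle\hat Y_T,u\rangle$. Summing over $t$,
$$\sum_t\langle\hat y_t,x_t-u\rangle\le\sum_t\big[Z_t-(\beta_t-\beta_{t-1})\psi(x_t)\big].\tag{3}$$
The conditional mean of $\hat y_{t,e}$ is $1-r_{t,e}$. Hence the expectation of the left side is the regret against $u$.

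We have $-\psi(x_t)\le Q_t$ and $\beta_t-\beta_{t-1}\le4/\sqrt t$. It remains to show that $\mathbb EZ_t\le2\,\mathbb EQ_t/\sqrt t$.

Each tile has total mass one in both $x_t$ and $x'$. In the definition of $Z_t$, we may therefore replace $\hat y_{t,k,d}$ by
$$z_{k,d}=(1-X_{t,k})\Big(\frac{\mathbf 1\{a_{t,k}=d\}}{x_{t,k,d}}-1\Big)\ge-1 .$$
The conditional second moment of $z_e$ is at most $(1-x_{t,e})/x_{t,e}$.

Now drop the constraints and maximize each coordinate separately. Writing $\sqrt{x'}=\sqrt x\,(1+s)$, a coordinate contributes at most
$$\max_s\Big\{-2zxs-\big(zx+\tfrac12\beta_t\sqrt x\big)s^2\Big\}=\frac{z^2x^{3/2}}{z\sqrt x+\beta_t/2}\le\frac{z^2x^{3/2}}{\sqrt t},$$
because $z\sqrt x+\beta_t/2\ge2\sqrt t-1\ge\sqrt t$. Thus the conditional mean of $Z_t$ is at most $t^{-1/2}\sum_e\sqrt{x_{t,e}}(1-x_{t,e})$.

The alternatives contribute at most $Q_t$ to this sum. The pair $(k,a_k^*)$ contributes at most $1-x_{t,k,a_k^*}\le\sum_{d\ne a_k^*}\sqrt{x_{t,k,d}}$, so these pairs also total at most $Q_t$. Substituting in (3) proves the lemma. □

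### B. Proof of Lemma 2

**Exchange graph.** Call a device *full* if $a^*$ fills its capacity. Form a directed multigraph on the devices with two kinds of arcs:

- For each alternative $(k,v)$, a *tile arc* $a_k^*\to v$ of cost $g_{k,v}=r_{k,a_k^*}-r_{k,v}$.
- For each ordered pair $u\ne v$, an *auxiliary arc* $u\to v$ of cost $2K$ if $u$ is full, and $0$ otherwise.

Consider a simple cycle that contains an arc of tile $k$. Its tile arcs belong to distinct tiles, and each costs at least $-1$. If the cycle contains an auxiliary arc of cost $2K$, its total cost is at least $K\ge\Delta_k$.

Otherwise, carry out its tile moves. A device gains a tile only if the cycle leaves it by an auxiliary arc of cost zero, so that device is not full. The new assignment is therefore feasible, and its gap is the cost of the cycle. This cost is again at least $\Delta_k$.

It follows that there are no negative cycles, and shortest-path distances $\rho$ are well defined. For every alternative $(k,v)$, with $u=a_k^*$,
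$$\rho(u,v)\le g_{k,v},\qquad g_{k,v}+\rho(v,u)\ge\Delta_k.\tag{4}$$

**Prices.** Let $W$ be the set of devices occupied by $a^*$, so $|W|\le m$. If all devices are occupied, let $\pi$ be uniform on $W$. Otherwise, fix an empty device $f$, give it mass $1/2$, and spread the remaining mass uniformly on $W$. Define
$$p(v)=\frac12\sum_z\pi_z\,[\rho(z,v)-\rho(v,z)].$$
For any arc $u\to v$ of cost $g$,
$$g+p(u)-p(v)=\frac12\sum_z\pi_z\Big([g+\rho(z,u)-\rho(z,v)]+[g+\rho(v,z)-\rho(u,z)]\Big).\tag{5}$$
Both brackets are nonnegative by the triangle inequality. Set $\delta_{k,v}=g_{k,v}+p(a_k^*)-p(v)\ge0$. Applying (5) to the zero-cost auxiliary arcs shows that every non-full device has the maximum price $p_{\max}$.

**Proof of (1).** Let $n_d(a)$ be the load of device $d$. Since the total load is always $K$,
$$\Delta(a)=\sum_{k:\,a_k\ne a_k^*}\delta_{k,a_k}+\sum_d(p(d)-p_{\max})\,(n_d(a)-n_d(a^*)).$$
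In the last sum, a non-full device contributes zero. For a full device, both factors are nonpositive. This proves (1).

**Proof of (2).** Fix a tile $k$ and put $u=a_k^*$. Let $S\subseteq W$ be any set of alternative devices for $k$. Sum (5) over $v\in S$ and keep only the terms with $z\in S$. Each has weight $\pi_z\ge1/(2|W|)$. The terms $\rho(v,z)-\rho(z,v)$ cancel in the double sum, so (4) gives
$$\sum_{v\in S}\delta_{k,v}\ge\frac{|S|}{4|W|}\sum_{v\in S}\big[2g_{k,v}+\rho(v,u)-\rho(u,v)\big]\ge\frac{|S|^2\Delta_k}{4|W|}.$$
Take $S$ to consist of the $j$ such devices with the smallest charges. Then the $j$-th smallest charge is at least $j\Delta_k/(4|W|)$. The occupied devices therefore contribute at most $4|W|(1+\ln|W|)/\Delta_k$ to (2).

Now let $v$ be an empty alternative device. Neither $v$ nor $f$ is full, so $\rho(v,f)=\rho(f,v)=0$, and hence $\rho(f,u)\ge\rho(v,u)$. By (4), the first bracket of (5) at $z=f$ is at least $\Delta_k$. Thus $\delta_{k,v}\ge\Delta_k/4$, and the empty devices contribute at most $4(D-|W|)/\Delta_k$.

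The total is at most $4(D+|W|\ln|W|)/\Delta_k\le4\Gamma/\Delta_k$. □

### C. Proof of Theorem 1

Each tile contributes at most $\sqrt D$ to $Q_t$, and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. Lemma 1 gives the first bound.

For the second bound, we may assume $\mathcal R=\mathcal R(T)\ge0$. By (1) and the definition of $V$,
$$\mathbb E\sum_t\sum_{e\text{ alternative}}\delta_ex_{t,e}\le\mathbb E\sum_t\Delta(a_t)\le\mathcal R+V.$$
In Lemma 1, apply Cauchy–Schwarz and (2) to the tiles in $J$, and the bound $\sqrt D$ to the others. This gives
$$\mathcal R\le6\sqrt{HL(\mathcal R+V)}+12(K-|J|)\sqrt{DT}.$$
Finally, $6\sqrt{HL(\mathcal R+V)}\le\mathcal R/2+18HL+6\sqrt{HLV}$. Rearranging proves the second bound. The last claim is the case where $J$ contains all tiles and $V=0$. □

### D. A Planting Lemma

A *coin environment* tosses independent coins in each slot. Every pair is attached to one coin, and its reward is that coin's outcome. An assignment *reads* a coin if it uses a pair attached to it.

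Let $F$ be a set of fair coins, each attached to exactly $\omega$ pairs. A *planting* is a random pair $(a,P)$, where $P\subseteq F$ has size $\ell$, with three properties:

1. The assignment $a$ is feasible, has $\Delta(a)\le\Delta$, and uses every pair attached to a coin in $P$.
2. $\Pr(e\in P)=\ell/|F|$ for every $e\in F$.
3. For an independent copy $P'$, $\mathbb E[2^{|P\cap P'|}\mid e\in P\cap P']\le M$ for every $e\in F$.

**Lemma 3 (Forced Exploration):** *Suppose that a planting exists, $\Delta\le1/32$, $\tau\ge K^2/\Delta^2$ and $B(2\tau)<\tau\Delta$. Let $N_e$ count the slots in $(\tau,2\tau]$ that read coin $e$. In the stationary coin environment,*
$$\sum_{e\in F}\mathbb EN_e\ge\frac{|F|\,(\ell\omega)^2}{2^{12}M\Delta^2}.$$

*Proof.* Put $\mu=8\Delta/(\ell\omega)\le1/4$ and $n=\lfloor1/(8\mu^2)\rfloor$. Since $\ell\omega\le K$,
$$\frac{(\ell\omega)^2}{2^{10}\Delta^2}\le n\le\frac\tau8 .$$
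Define an adaptive environment $\nu_P$ by one change. In the window $(\tau,2\tau]$, each coin of $P$ has mean $1/2+\mu$ until it has been read $n$ times in that window.

*Robustness forces many readings.* Compare the scheduler with $a$ over $2\tau$ slots in $\nu_P$. Under the original means, $a$ loses at most $2\tau\Delta$ to the scheduler. The scheduler collects at most $\ell\omega\mu n=8\Delta n\le\tau\Delta$ from the raised means. Each coin of $P$ with $N_e<n$ gives $a$ an extra $\tau\omega\mu$.

Let $q$ be the expected fraction of coins in $P$ with $N_e\ge n$. The regret is then at least $-3\tau\Delta+8\tau\Delta(1-q)$. It is less than $\tau\Delta$, so $q>1/2$. Let $\mathbb Q_e$ be the mixture of the environments $\nu_P$ conditional on $e\in P$. Averaging over the planting and using property 2,
$$\frac1{|F|}\sum_{e\in F}\mathbb Q_e(N_e\ge n)>\frac12.\tag{6}$$

*Change of measure.* Give each coin a tape that lists the outcomes of its successive readings in the window. The run is a function of these tapes, the earlier coin tosses and the scheduler's random seed. All of these are independent.

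Compared with the stationary law $\mathbb P_0$, the environment $\nu_P$ changes only the first $n$ entries of the tapes in $P$. Its likelihood ratio is $\prod_{e\in P}\Lambda_e$. Under $\mathbb P_0$ the factors are independent, with
$$\mathbb E_0\Lambda_e=1,\qquad \mathbb E_0\Lambda_e^2=(1+4\mu^2)^n\le2.$$
Property 3 gives $\mathbb E_0(d\mathbb Q_e/d\mathbb P_0)^2\le M$. By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb Q_e(N_e\ge n)\le\sqrt{M\,\mathbb E_0N_e/n}.$$
Together with (6) and concavity of the square root, this yields $\sum_e\mathbb E_0N_e\ge n|F|/(4M)$. □

### E. Proof of Theorem 2

Give every pair its own coin, so $\omega=1$. The windows counted by $I(T)$ are disjoint, and stationary regret is nonnegative in every slot. It suffices to show that each such window costs at least $cK\Gamma/\Delta$, for $c=10^{-9}$.

**Case 1: $D\ge m\ln m$.** Give every device capacity $K$. Set $r_{k,1}=1/2+\Delta$ and $r_{k,d}=1/2$ for $d\ge2$. Let $F$ consist of all alternatives, and plant a single uniformly chosen move. Then $\ell=1$ and $M=2$.

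Each reading costs $\Delta$. By Lemma 3, a window costs at least $K(D-1)/(2^{13}\Delta)\ge K\Gamma/(2^{15}\Delta)$.

**Case 2: $D<m\ln m$.** Here $m\ge3$. Put $b=\lfloor K/m\rfloor$, so $bm\ge K/2$. Each of the devices $1,\dots,m$ has capacity $b$ and is the *home* of $b$ tiles. Write $h(k)$ for the home of tile $k$. Any leftover tiles are admissible only on device 1, whose capacity is raised accordingly, and we ignore them. Any further devices have unit capacity. Set
$$r_{k,d}=\begin{cases}1/2-\Delta,&d<h(k),\\ 1/2,&h(k)\le d\le m,\\ 0,&d>m.\end{cases}$$

Suppose that an assignment moves $i$ tiles backward and sends $i'$ tiles to devices above $m$. Its gap is $i\Delta+i'/2$. The capacities imply $\sum_{k:\,a_k\le m}a_k\le\sum_kh(k)$, so its forward moves have total length at most $m(i+i')$. Therefore
$$\Delta(a)\ge\frac\Delta m\sum_{k:\,h(k)<a_k\le m}\big(a_k-h(k)\big).\tag{7}$$
The home assignment is the unique optimum. The gap is $\Delta$, attained by a swap.

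*Scales.* Let $S=\max\{1,\lfloor\log_9m\rfloor\}\ge(\ln m)/5$. For $s=1,\dots,S$, put
$$j=j_s=\lfloor m/3^s\rfloor,\qquad \ell=\ell_s=(3^s-1)/2.$$
Then $1\le\ell\le j$, $\ j\ell\ge m/6$ and $(2\ell+1)j\le m$. Define blocks of devices
$$U_i=\{2ij+1,\dots,(2i+1)j\},\qquad 0\le i\le\ell.$$
Let $F_s$ consist of the pairs $(k,d)$ with $h(k)\in U_{i-1}$ and $d\in U_i$ for some $i\ge1$. Thus $|F_s|=\ell bj^2$. These moves have lengths strictly between $j_s$ and $3j_s$. Since $3j_{s+1}\le j_s$, the sets $F_s$ are disjoint.

*Planting at scale $s$.* Independently for each $i$, choose a uniform device $v_i\in U_i$ and a uniform tile $k_i$ with home $v_i$. Move $k_{i-1}$ to $v_i$ for $1\le i\le\ell$, and move $k_\ell$ back to $v_0$. This assignment is feasible and has gap $\Delta$. Let $P$ be its $\ell$ forward pairs. Each pair of $F_s$ belongs to $P$ with probability $1/(bj^2)=\ell/|F_s|$.

For an independent copy, $|P\cap P'|$ is at most the number of indices $i\ge1$ with $v_i=v_i'$. Conditioning on a shared pair forces at most two of these coincidences. The others remain independent, each with probability $1/j$. Hence we may take $M=11>4(1+1/j)^\ell$.

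*Summing the scales.* By (7) and Lemma 3, the regret in one window is at least
$$\frac\Delta m\sum_{s=1}^Sj_s\sum_{e\in F_s}\mathbb EN_e\ \ge\ \sum_{s=1}^S\frac{b\,(j_s\ell_s)^3}{11\cdot2^{12}\,m\Delta}\ \ge\ \frac{S\,bm^2}{216\cdot11\cdot2^{12}\,\Delta}.$$
Since $Sbm^2\ge Km\ln m/10\ge K\Gamma/20$, this is at least $10^{-9}K\Gamma/\Delta$.

For a robust scheduler, all sufficiently large $\tau$ satisfy $B(2\tau)<\tau\Delta$. Thus $I(T)\ge\log_2T-O(1)$, which gives the limit statement. □

### F. Proof of Proposition 1

The proof of Lemma 1 applies to the convex hull of any family of assignments. The constant charges $\delta_{k,d}=\Delta/K$ satisfy (1), and their inverses sum to at most $K^2D/\Delta$. Appendix C then gives the upper bound and robustness.

For the lower bound, let device 1 have room for all tiles. Put $\omega=K-D+1\ge K/2$. There are $\omega$ small tiles of demand 1, admissible everywhere. Each device $d\ge2$ has capacity $\omega$ and its own large tile of demand $\omega$, admissible only on devices $d$ and 1.

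All means on devices $d\ge2$ are $1/2$. On device 1, a small tile has mean $1/2-\Delta/\omega$ and a large tile has mean $1/2-2\Delta$. For each $d\ge2$, the small tiles on device $d$ share one coin, and $F$ is the set of these $D-1$ coins. Every other pair has its own coin.

The unique optimum keeps each large tile on its own device and all small tiles on device 1. Displacing a large tile loses $2\Delta$ and frees room worth at most $\Delta$. So the instance has gap $\Delta$, and each reading of a coin in $F$ costs at least $\Delta$.

Plant by choosing $d\ge2$ uniformly and replacing its large tile with all the small tiles. Then $\ell=1$ and $M=2$. By Lemma 3, each window counted by $I(T)$ costs at least $(D-1)\omega^2/(2^{13}\Delta)\ge2^{-16}K^2D/\Delta$. □

### G. The Graves–Lai Constant of the Hard Instance

Take Case 2 with $m=D\ge3$ and $K=bD$. The Graves–Lai constant [8], [9] is the infimum of $\sum_a\alpha_a\Delta(a)$ over weights $\alpha\ge0$ satisfying
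$$\sum_en_e\,\mathrm{kl}(r_e,r'_e)\ge1,\qquad n_e=\sum_{a\ni e}\alpha_a,$$
for every $r'$ that agrees with $r$ on $a^*$ and makes another assignment better. We exhibit feasible weights.

For each step length $j$, the forward pairs of length $j$ split into at most $bj$ paths $v,v+j,v+2j,\dots$. Close each path with one backward move and give the resulting assignment weight $D/(j\Delta^2)$. The total cost is at most $KD/\Delta$. For each backward pair, add weight $1/\Delta^2$ on a swap containing it. This costs at most $KD/(2\Delta)$.

By (7), every $a\ne a^*$ now satisfies
$$\sum_{e\in a\setminus a^*}\frac1{n_e}\le2\Delta\cdot\Delta(a)\le2\Delta(a)^2.$$
If $r'$ makes $a$ better than $a^*$, then $\sum_{e\in a\setminus a^*}(r'_e-r_e)\ge\Delta(a)$. Pinsker's inequality and Cauchy–Schwarz give
$$\sum_en_e\,\mathrm{kl}(r_e,r'_e)\ge\frac{2\Delta(a)^2}{\sum_{e\in a\setminus a^*}1/n_e}\ge1.$$
The constant is therefore at most $3KD/(2\Delta)$. □
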